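# Arrowhead completeness for multiple models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that two inference rules find *all* arrowheads that can be identified from the independencies in any number of experiments on one causal system. Each experiment may observe its own variables, and may have its own unknown confounders, selection bias and blocked causal links. The rules start from one minimal conditional independence per separable pair, and run in polynomial time. For a single experiment they reduce to the rules of Claassen and Heskes. Two neighbouring problems are coNP-hard: finding all invariant tails, and finding all invariant arrowheads when the experiments are known not to block any link.

## 1 Introduction

Different experiments on one system can show different independencies, and together they may reveal causal information that none of them contains alone. For a single model, Claassen and Heskes [1] proved that two rules on minimal conditional independencies account for every invariant arrowhead. They presented this as a step towards a completeness theorem for multiple models, which they left open.

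This article proves such a theorem. We keep their first rule, and replace the second by a rule on *sets* of nodes that combines information from different experiments. Unlike [1, 2], we allow an experiment to block causal links. For one model this makes no difference, but for several it is decisive. If blocking is excluded our rules remain sound, and we prove that no polynomial-time method is then complete unless P = NP.

Section 2 fixes terminology and assumptions, and Section 3 reviews earlier work. Section 4 turns independencies into causal statements. Section 5 proves the main result, without relying on the completeness of the FCI-algorithm. Section 6 recovers the theorem of [1], treats nonadjacent pairs, and proves the two hardness results.

## 2 Graphical model preliminaries

### 2.1 Terminology

A graph has at most one edge between two nodes: directed (an *arc*), bidirected or undirected. An asterisk stands for either a tail or an arrowhead. Nodes joined by $\leftrightarrow$ are *spouses*. Every node is its own ancestor. A graph is *ancestral* if $T \ast\!\!\to Z$ implies that $Z$ is not an ancestor of $T$ and is on no undirected edge. In an ancestral graph:

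- **(A1)** If some edge has an arrowhead at $Z$, then every edge with a tail at $Z$ is an arc out of $Z$.
- **(A2)** If $P \ast\!\!\to Q \to T$ and $P$ is adjacent to $T$, then $P \ast\!\!\to T$.

A *walk* may repeat nodes, and a *path* may not. An occurrence of an inner node on a walk is a *collider* if both its edges have an arrowhead there. A walk between two nodes outside $\mathbf W$ is *open* given $\mathbf W$ if all its colliders, and none of its noncolliders, are in $\mathbf W$. Two nodes with no open walk between them are *m-separated*. This is equivalent to the usual definition by paths, in which colliders need only be ancestors of $\mathbf W$. In a directed acyclic graph (DAG) it is d-separation.

An ancestral graph is *maximal*, or a *MAG*, if every nonadjacent pair can be m-separated. Two MAGs are *equivalent* if they have the same m-separations.

A *collider path* is a path whose inner nodes are all colliders. It is *inducing* if each inner node is an ancestor of an endpoint. It is *minimal* if its endpoints are nonadjacent and no proper subsequence is a collider path between them.

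A path $\langle Q_0,Q_1,\dots,Q_k,Z,T\rangle$ *discriminates* $Z$ if $Q_0$ is not adjacent to $T$ and each of $Q_1,\dots,Q_k$ is a collider on it and a parent of $T$. We allow $k=0$, in which case the path is an *unshielded triple*.

We use three standard results.

- **(F1)** [3] Let $\mathcal G$ be a DAG with observed nodes $\mathbf O$ and selection nodes $\mathbf S$. Join two observed nodes if no set $\mathbf W\cup\mathbf S$ with $\mathbf W\subseteq\mathbf O$ d-separates them. Give the edge between $Z$ and $T$ a tail at $Z$ iff $Z$ is an ancestor of $\{T\}\cup\mathbf S$. The result is a MAG, whose m-separations given $\mathbf W$ are the d-separations of $\mathcal G$ given $\mathbf W\cup\mathbf S$.
- **(F2)** [3] An ancestral graph is maximal iff it has no inducing path between nonadjacent nodes.
- **(F3)** [4] Two MAGs are equivalent iff they have the same skeleton and, whenever a path discriminates $Z$ in both, $Z$ is a collider on it in both or in neither.

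### 2.2 Assumptions

The system is a causal DAG $\mathcal G_C$, possibly with hidden nodes. We write $X\Rightarrow Y$ if it has a directed path from $X$ to $Y\neq X$.

**Definition 1.** An *experiment* $i$ consists of a set $\mathbf O_i$ of observed system nodes and a DAG $\mathcal G_i$ obtained from $\mathcal G_C$ by

- deleting any set of arcs (*blocking*),
- adding hidden *context nodes*, which have no parents, and
- adding a set $\mathbf S_i$ of *selection nodes*, which have no children.

There are $m$ experiments, and $\mathbf V=\bigcup_i\mathbf O_i$ has $n$ elements. The modifications are unknown, except that any of the experiments may be *declared selection-free*, meaning $\mathbf S_i=\varnothing$.

As in [1], we assume the causal Markov condition, faithfulness and the large sample limit. So the *data* of experiment $i$ tell us which statements $X\perp\!\!\!\perp_i Y\mid\mathbf W$ over $\mathbf O_i$ hold, and these are the d-separations in $\mathcal G_i$ given $\mathbf W\cup\mathbf S_i$. An independence is *minimal*, written $[X\perp\!\!\!\perp_i Y\mid\mathbf W]$, if no proper subset of $\mathbf W$ separates $X$ and $Y$.

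**Definition 2.** An *explanation* is any system with $m$ experiments that reproduces the data and respects the declarations. By (F1) it assigns a MAG $\mathcal M_i$ to experiment $i$, with a skeleton that depends only on the data. An edge mark of $\mathcal M_i$ is *jointly invariant* if it is the same in all explanations.

We assume that an explanation exists. For $m=1$, blocking merely replaces one DAG by another, so jointly invariant marks are invariant marks in the usual sense.

## 3 Learning from one and from several models

For one model, the orientation rules of FCI [5] find all invariant arrowheads [6], and Zhang's further rules find all invariant tails [7]. The theorem of [1] says that every invariant arrowhead $X\ast\!\!\to Y$ follows from one of two rules:

- **(1°)** $[U\perp\!\!\!\perp V\mid\mathbf W]$ and $U\not\perp\!\!\!\perp V\mid\mathbf W\cup\{Y\}$, where $X\in\{U,V\}\cup\mathbf W$;
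- **(2°)** $[Z\perp\!\!\!\perp Y\mid\mathbf W]$ with $X\in\mathbf W$, where $Z\ast\!\!\to X$ has already been derived.

The LoCI-algorithm [8] extends this approach to all invariant tails. Both completeness proofs go through that of FCI. Recently, Meek and Sadeghi [9] used *induced arrowheads*, which are akin to those of rule (1°), to represent equivalence classes in a wider family of graphs. Wang and Zhou [10] showed that complete orientation with known edge marks is NP-hard in general, but tractable if only tails are given. All of this concerns one equivalence class.

For several models, the MCI-algorithm [2] uses the experiments of Definition 1 without blocking or selection. It is sound but incomplete. COmbINE [11] is complete for interventions with known targets on one fixed latent structure, and relies on a SAT solver. Joint causal inference [12] also compares distributions across experiments, which we do not. For DAGs without hidden variables, Chang and Taskin [13] show that a common causal order can improve identifiability. We know of no earlier complete polynomial-time rules for the setting of Definition 1.

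## 4 Causal statements from independence patterns

For each separable pair in experiment $i$ we record one minimal separating set $\mathrm{Sep}_i(U,V)$, chosen arbitrarily. When only one experiment is involved we drop the index, and write $\mathcal G$ and $\mathcal M$ for its DAG and MAG in an arbitrary explanation.

Given $U\perp\!\!\!\perp V\mid\mathbf W$, a node $Z\notin\{U,V\}\cup\mathbf W$ *destroys* this independence if $U\not\perp\!\!\!\perp V\mid\mathbf W\cup\{Z\}$. The first two lemmas are known, see [5] and [1, Lemmas 2, 7 and 8].

**Lemma 1.** If $Z$ destroys $U\perp\!\!\!\perp V\mid\mathbf W$, then $Z$ is not an ancestor of $\{U,V\}\cup\mathbf W\cup\mathbf S$ in $\mathcal G$.

*Proof.* Otherwise adding $Z$ leaves the ancestral set in the moralization criterion unchanged, and only enlarges the separator. □

**Lemma 2.** Let $U\perp\!\!\!\perp V\mid\mathbf W$. A node $Z\notin\{U,V\}\cup\mathbf W$ destroys this independence iff it is dependent on both $U$ and $V$ given $\mathbf W$. In that case all descendants of $Z$ in $\mathcal M$ destroy it too.

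*Proof.* A walk from $U$ to $V$ that is open given $\mathbf W\cup\{Z\}$ must visit $Z$. Its parts up to the first visit and from the last visit are open given $\mathbf W$.

Conversely, take walks from $U$ and from $V$ to $Z$ that are open given $\mathbf W$, and stop each at its first visit to $Z$. Their concatenation is not open given $\mathbf W$, so $Z$ is a collider on it. It is therefore open given $\mathbf W\cup\{Z\}$.

Finally, a child of $Z$ lies outside $\{U,V\}\cup\mathbf W$ by Lemma 1, and both walks extend to it. □

**Definition 3.** Let $\mathbf N_i(Z)$ be the union of the sets $\{U,V\}\cup\mathrm{Sep}_i(U,V)$ over all recorded independencies of experiment $i$ that $Z$ destroys. A node $Z\in\mathbf O_i$ is *unselected* in $i$ if $\mathbf N_i(Z)\ne\varnothing$ or $i$ is declared selection-free. We write $Z\rightsquigarrow T$, and call this a *step*, if $Z$ is adjacent to $T$ and $T\notin\mathbf N(Z)$.

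Note that $Z\notin\mathbf N(Z)$. By Lemma 1, an unselected node is not an ancestor of $\mathbf S$, and every neighbour $T\in\mathbf N(Z)$ has $T\ast\!\!\to Z$ in $\mathcal M$. So a tail at $Z$ on an edge to $T$ implies $Z\rightsquigarrow T$.

**Lemma 3.** Let $\langle Q_0,\dots,Q_k,Z,T\rangle$ discriminate $Z$ in $\mathcal M$. Then $Q_1,\dots,Q_k\in\mathrm{Sep}(Q_0,T)$. If $Z$ is a noncollider on the path, then $Z\in\mathrm{Sep}(Q_0,T)$. If it is a collider, then $Q_k,T\in\mathbf N(Z')$ for every descendant $Z'$ of $Z$.

*Proof.* By induction on $j\geq1$, the path $\langle Q_0,\dots,Q_j,T\rangle$ is open unless the separator contains $Q_j$. The whole path must therefore be blocked at $Z$. So a noncollider $Z$ is in the separator, while a collider $Z$ is outside it and destroys the independence. Now apply Lemma 2. □

The next lemma plays the part of Lemmas 9 and 12 in [1].

**Lemma 4.** If $Z\rightsquigarrow T$, then $\mathbf N(Z)\subseteq\mathbf N(T)$.

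*Proof.* Suppose that $Z$ destroys a recorded $U\perp\!\!\!\perp V\mid\mathbf W$ and $T$ does not. As $T\notin\mathbf N(Z)$, we have $T\notin\{U,V\}\cup\mathbf W$. By Lemma 2 we may assume $U\perp\!\!\!\perp T\mid\mathbf W$.

Take a shortest walk $\langle U=V_r,\dots,V_0=Z\rangle$ that is open given $\mathbf W$. It avoids $T$ and repeats no node of $\mathbf W$. Let $j\ge1$ be the least index with $V_j$ not adjacent to $T$; it exists because $U$ is not adjacent to $T$. For $h<j$, the walk $\langle V_r,\dots,V_h,T\rangle$ must be blocked at $V_h$. With (A1) this gives:

- if $V_h\in\mathbf W$, then $V_h\to T$;
- if $V_h\notin\mathbf W$, then $V_{h+1}\ast\!\!\to V_h\leftarrow\!\!\ast\, T$, and also $V_h\to V_{h-1}$ when $h\ge1$.

In the second case $V_{h-1}\notin\mathbf W$, since otherwise $V_h$ would be an ancestor of $T$.

Let $g<j$ be the largest index with $V_g\notin\mathbf W$. Then $V_g\to\dots\to V_0=Z$, and $\langle V_j,\dots,V_g,T\rangle$ is a path that discriminates the collider $V_g$. Lemma 3 gives $T\in\mathbf N(Z)$, a contradiction. □

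The sets $\mathbf N_i$ cannot be carried from one experiment to another, because an absent causal path may merely have been blocked. Paths that are present can be carried over. To find them we use a version of the *inferred blocking nodes* of [8].

**Definition 4.** In experiment $i$, let $\langle Q_0,\dots,Q_k,Z,T\rangle$, with $k\ge0$, be a walk in the skeleton between distinct nonadjacent nodes. Suppose that all its inner nodes are in $\mathrm{Sep}_i(Q_0,T)$. Suppose also that each of $Q_1,\dots,Q_k$ is adjacent to $T$, and that $\mathbf N_i(Q_j)$ contains both neighbours of $Q_j$ on the walk, for $1\le j\le k$. Then $(Q_k,Z,T)$ is a *separating triple*. If $Z$ is unselected in $i$, then
$$\{Q_k,T\}\setminus\mathbf N_i(Z)$$
is a *target set* of $Z$.

A set $\mathbf F\subseteq\mathbf V\setminus\{Y\}$ is a *funnel* to $Y$ if every node of $\mathbf F$ has a target set, from any experiment, contained in $\mathbf F\cup\{Y\}$.

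For $k=0$, a separating triple is just a node that occurs in the recorded minimal independence between two of its neighbours. A union of funnels to $Y$ is again a funnel, so there is a largest one, $\mathbf F(Y)$.

**Lemma 5.** In every explanation, each target set of $Z$ contains a node $T'$ with $Z\Rightarrow T'$. Consequently $X\Rightarrow Y$ for all $X\in\mathbf F(Y)$.

*Proof.* On the walk of Definition 4, the nodes $Q_1,\dots,Q_k$ are colliders in $\mathcal M_i$. The walk is not open given the separator, so $Z$ has a tail towards some $T'\in\{Q_k,T\}$. Then $T'\notin\mathbf N_i(Z)$. As $Z$ is unselected, $\mathcal G_i$ has a directed path from $Z$ to $T'$. This path contains no context or selection node, so it lies in $\mathcal G_C$.

Starting from $X\in\mathbf F(Y)$, we can repeat this inside $\mathbf F(Y)\cup\{Y\}$. By acyclicity we must reach $Y$. □

## 5 Arrowheads from multiple models

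We can now state the main result.

**Theorem 1.** Let $X$ and $Y$ be adjacent in experiment $i$. The arrowhead $X\ast\!\!\to Y$ is jointly invariant if and only if

1. $Y$ destroys a recorded $[U\perp\!\!\!\perp_i V\mid\mathbf W]$ with $X\in\{U,V\}\cup\mathbf W$, that is, $X\in\mathbf N_i(Y)$; or
2. $Y$ is unselected in experiment $i$, and $X$ belongs to a funnel to $Y$.

Given the recorded separators, all these arrowheads can be found with $O(mn^3)$ further independence tests, in time $O(mn^4)$.

*Proof sketch.* Soundness comes from Lemmas 1 and 5. Call a linear order on $\mathbf V$ *admissible* if every node precedes some member of each of its target sets. We show that if $X\notin\mathbf F(Y)$, then some admissible order puts $Y$ before $X$. We then turn any admissible order into one explanation of all experiments at once, whose only arrowheads are those forced by rule (1) or by the order. The full proof follows Lemma 10.

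The first step is an elimination argument familiar from extending partially directed graphs [14] and from AND/OR scheduling [15].

**Lemma 6.** For every $Y$ there is an admissible order in which $Y$ precedes all nodes outside $\mathbf F(Y)\cup\{Y\}$.

*Proof.* Start with $\mathbf B=\mathbf V\setminus\{Y\}$. While some node of $\mathbf B$ has no target set inside $\mathbf B\cup\{Y\}$, delete that node. No member of a funnel is ever deleted, and the final set is a funnel, so it equals $\mathbf F(Y)$.

List $\mathbf F(Y)\cup\{Y\}$ first, in a topological order of $\mathcal G_C$ from some explanation. Then list the deleted nodes in reverse order of deletion. Each target set of a deleted node contains a node that was deleted earlier, and so is listed later. A target set of any other node either contains a deleted node, or contains a later node by Lemma 5. □

The second step needs two facts about collider paths. The first is essentially from [16].

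**Lemma 7.** In an ancestral graph, every inner node of a minimal collider path is discriminated by a subpath, read in one of the two directions.

*Proof.* Let the path be $\langle V_0,\dots,V_r\rangle$. By minimality and (A1), every chord is an arc out of an inner node. Consider an inner node $V_h$. If $V_{h-1}$ and $V_{h+1}$ are nonadjacent we are done. Otherwise, by symmetry, $V_{h-1}$ is inner and $V_{h-1}\to V_{h+1}$.

Suppose that $V_g\to V_{h+1}$ with $1\le g<h$, and that $V_{g-1}$ is adjacent to $V_{h+1}$. By (A2) this chord is into $V_{h+1}$. So $V_{g-1}$ is inner and a parent of $V_{h+1}$. As $V_0$ is not inner, moving left we reach a node not adjacent to $V_{h+1}$, and the required subpath starts there. □

**Lemma 8.** Let $A$ and $B$ be nonadjacent in $\mathcal M$, and let $\mathbf R$ be the set of nodes that reach $A$ or $B$ in zero or more steps. Then $\mathcal M$ has no collider path between $A$ and $B$ inside $\mathbf R$.

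*Proof.* Call a set $\mathbf K$ *anterior* if every edge between a node $Z\notin\mathbf K$ and a node of $\mathbf K$ has an arrowhead at $Z$. The set $\mathbf R$ is anterior. In the smallest anterior set containing $A$ and $B$, every node with an arrowhead is an ancestor of $A$ or $B$, by (A1). By (F2), that set contains no collider path between $A$ and $B$.

Let $\mathbf K$ be maximal among the anterior sets with $\{A,B\}\subseteq\mathbf K\subseteq\mathbf R$ that contain no such path. Suppose $\mathbf K\ne\mathbf R$. Then there is a step $Z\rightsquigarrow T$ with $Z\notin\mathbf K$ and $T\in\mathbf K$, and its edge is $T\ast\!\!\to Z$. For this $T$, choose $Z$ so that none of its proper ancestors could replace it.

All parents of $Z$ are in $\mathbf K$. Indeed, a parent $P\notin\mathbf K$ is adjacent to $T$, since otherwise Lemma 3 gives $T\in\mathbf N(Z)$. Also $\mathbf N(P)\subseteq\mathbf N(Z)$ by Lemma 4. So $P\rightsquigarrow T$, against the choice of $Z$.

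As $Z$ is on no undirected edge, $\mathbf K\cup\{Z\}$ is an anterior subset of $\mathbf R$. It therefore contains a minimal collider path between $A$ and $B$, which passes through $Z$. Let $\langle A=V_r,\dots,V_1,Z\rangle$ be one half of this path.

We claim that $T=A$, or that there is a collider path from $A$ into $T$ using only $V_r,\dots,V_1$ and $T$. This is clear if $T$ lies on the half, so assume it does not. Then $V_1$ is adjacent to $T$, again by Lemma 3. By Lemmas 7, 3 and 4 we have $V_1\in\mathbf N(Z)\subseteq\mathbf N(T)$, so $V_1\ast\!\!\to T$.

Now suppose that $V_1,\dots,V_{j-1}$ are parents of $T$ and that $V_j\ast\!\!\to T$. If $j=r$ or $V_j\leftrightarrow T$, then $\langle V_r,\dots,V_j,T\rangle$ proves the claim. Otherwise $V_j\to T$. In that case $V_{j+1}$ is adjacent to $T$, for else $\langle V_{j+1},\dots,V_1,Z,T\rangle$ discriminates the collider $Z$, giving $T\in\mathbf N(Z)$. By (A2), $V_{j+1}\ast\!\!\to T$, and we continue with $j+1$. This proves the claim.

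The same holds for the half from $B$. Joining the two pieces at $T$ gives a collider path between $A$ and $B$ inside $\mathbf K$, a contradiction. □

For an admissible order $<$, define $\mathcal H_i$ on the skeleton of experiment $i$ by
$$T\ast\!\!\to Z \text{ in } \mathcal H_i\quad\iff\quad Z \text{ is unselected in } i, \text{ and } \big(T\in\mathbf N_i(Z)\text{ or } T<Z\big).$$
This resembles the tail augmentation in [7]. Here, however, the order must suit all experiments, and it can force bidirected edges that are not invariant.

**Lemma 9.** For every admissible order, $\mathcal H_i$ is a MAG equivalent to $\mathcal M_i$.

*Proof.* We drop the index. By admissibility, no separating triple is a collider in $\mathcal H$. Also, every arc of $\mathcal H$ is a step.

*(a) $\mathcal H$ is ancestral.* An edge between two unselected nodes has an arrowhead at the later one. If $Z$ is unselected and its neighbour $T$ is not, then $\mathbf N(Z)\ne\varnothing=\mathbf N(T)$, so $T\in\mathbf N(Z)$ by Lemma 4. Hence no unselected node is on an undirected edge, and only unselected nodes have arrowheads.

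Along a directed path from an unselected node $Z$ to a node $T$, the order increases, and the sets $\mathbf N$ grow by Lemma 4. So $Z<T$, and $T\notin\mathbf N(Z)$ because $T\notin\mathbf N(T)$. This excludes $T\ast\!\!\to Z$.

*(b) On a minimal collider path of $\mathcal H$, both neighbours of each inner node $Z$ are in $\mathbf N(Z)$.* Suppose not, and let $Z$ be the first inner node in the order $<$ for which this fails. By Lemma 7, a subpath $\sigma=\langle Q_0,\dots,Q_k,Z,T\rangle$ discriminates $Z$ in $\mathcal H$.

If $k\geq1$, then $T\notin\mathbf N(Z)$. For otherwise $Q_k\notin\mathbf N(Z)$, and Lemma 4 gives $T\in\mathbf N(Q_k)$, contradicting $Q_k\to T$. So the arrowhead $T\ast\!\!\to Z$ means $T<Z$. Hence $Q_j<T<Z$ for $1\le j\le k$.

By the choice of $Z$, both neighbours of each such $Q_j$ on $\sigma$ are in $\mathbf N(Q_j)$. So $Q_1,\dots,Q_k$ are colliders on $\sigma$ in $\mathcal M$ as well. By induction on $j$ they are also parents of $T$ in $\mathcal M$: the path $\langle Q_0,\dots,Q_j,T\rangle$ discriminates $Q_j$, and a collider there would give $T\in\mathbf N(Q_j)$.

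Thus, for any $k\geq 0$, $\sigma$ discriminates $Z$ in $\mathcal M$, and Lemma 3 applies. If $Z$ is a collider on $\sigma$ in $\mathcal M$, then $Q_k,T\in\mathbf N(Z)$, against the choice of $Z$. If not, then $(Q_k,Z,T)$ is a separating triple, and so it is not a collider in $\mathcal H$. Both cases are contradictory.

*(c) $\mathcal H$ is maximal.* Otherwise there is an inducing path between nonadjacent nodes $A$ and $B$. Pass to a subsequence that is a minimal collider path. By (b) it is also a collider path in $\mathcal M$. Its nodes are ancestors of $A$ or $B$ in $\mathcal H$, so they reach $A$ or $B$ by steps. This contradicts Lemma 8.

*(d) Equivalence.* Let $\sigma=\langle Q_0,\dots,Q_k,Z,T\rangle$ discriminate $Z$ in both graphs. If $Z$ is a collider on $\sigma$ in $\mathcal M$, then it is one in $\mathcal H$, by Lemma 3.

Conversely, let $Z$ be a collider on $\sigma$ in $\mathcal H$. If $k=0$, then (b) makes it a collider in $\mathcal M$. If $k\ge1$, take a subsequence of $\sigma$ that is a minimal collider path from $Q_0$ to $T$ in $\mathcal H$. It ends in $Z,T$, because $Q_0$ is not adjacent to $T$ and the other $Q_j$ are parents of $T$. By (b), $T\ast\!\!\to Z$ in $\mathcal M$. This excludes $Z\to Q_k\to T$, so $Z$ is a collider on $\sigma$ in $\mathcal M$. Now apply (F3). □

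**Lemma 10.** For every admissible order there is an explanation in which $\mathcal G_C$ is the complete DAG on $\mathbf V$ along that order, and in which each experiment $i$ has MAG $\mathcal H_i$.

*Proof.* Build $\mathcal G_i$ from the edges of $\mathcal H_i$, with a new context node $L$ or selection node $S$ each time one is needed:

| Edge in $\mathcal H_i$ | In $\mathcal G_i$ |
|---|---|
| $Z\to T$, with $Z$ unselected | $Z\to T$ |
| any other $Z\to T$ | $Z\to S\leftarrow L\to T$ |
| $Z\leftrightarrow T$ | $Z\leftarrow L\to T$ |
| $Z - T$ | $Z\to S\leftarrow T$ |

Arcs of the first kind have $Z<T$, so they are in $\mathcal G_C$. All other arcs of $\mathcal G_C$ are blocked. If $i$ is declared selection-free, then all its nodes are unselected and no $S$ is added.

Paths between observed nodes in $\mathcal G_i$ correspond to paths in $\mathcal H_i$ with the same marks at observed nodes. Given $\mathbf S_i$, the added nodes never block such a path. A node with an arrowhead in $\mathcal H_i$ is unselected, as are all its descendants, so it has the same descendants in both graphs. Hence $\mathcal G_i$ and $\mathcal H_i$ have the same separations, and the marks prescribed by (F1) are those of $\mathcal H_i$. By Lemma 9, the data are reproduced. □

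*Example.* Take two selection-free experiments on $\{A,B,Y\}$, whose only independencies are $B\perp\!\!\!\perp_1 Y\mid A$ and $A\perp\!\!\!\perp_2 Y\mid B$. They arise from the complete DAG with order $A,B,Y$, by blocking $B\to Y$ and $A\to Y$ respectively. No independence is ever destroyed, so rules (1°) and (2°) derive nothing. But $A$ has target set $\{B,Y\}$, and $B$ has target set $\{A,Y\}$. So $\{A,B\}$ is a funnel, and both experiments get an arrowhead at $Y$.

The same happens for $m$ such experiments with $Z_{j+1}\perp\!\!\!\perp_j Y\mid Z_j$, where indices are taken modulo $m$. Without experiment $m$, the order $Y,Z_1,\dots,Z_m$ is admissible and all arrowheads at $Y$ are lost. By symmetry, a single arrowhead can depend on every one of the experiments.

It remains to put the pieces together.

*Proof of Theorem 1.* Rule (1) is sound by Lemma 1. Under rule (2), Lemma 5 gives $X\Rightarrow Y$, so $Y$ is not an ancestor of $X$ in $\mathcal G_i$. It is not an ancestor of $\mathbf S_i$ either, so the mark is an arrowhead.

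Suppose that neither rule applies, and take the order of Lemma 6 for $Y$. Then either $Y$ is not unselected in $i$, or both $X\notin\mathbf N_i(Y)$ and $Y<X$. In each case $\mathcal H_i$ has a tail at $Y$ on the edge to $X$. By Lemma 10 this tail occurs in an explanation.

For the bounds, the sets $\mathbf N_i$ take one test per recorded independence and node, and time $O(n^4)$ per experiment. For fixed $(Q_0,T)$, a graph search finds all possible $Q_k$, and then all separating triples, in time $O(n^2)$. There are $O(mn^3)$ target sets in total. For each $Y$, the deletions in Lemma 6 take time linear in this bound if every node keeps a count of its surviving target sets. □

## 6 Extensions

We first check that Theorem 1 contains the theorem of [1]. A node of an undirected graph is *simplicial* if its neighbours are pairwise adjacent. We use a result of Farber and Jamison [17]: in a chordal graph, every nonsimplicial node lies on a chordless path between two simplicial nodes.

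**Corollary 11** (Claassen and Heskes [1])**.** For $m=1$, every invariant arrowhead follows from rules (1°) and (2°), applied to the recorded independencies.

*Proof.* Let $X\ast\!\!\to Y$ be invariant, with $X\notin\mathbf K:=\mathbf N(Y)$. By Theorem 1, $Y$ is unselected and $X\in\mathbf F(Y)$. Fix an admissible order. Following target sets upwards in this order, every $Z\in\mathbf F(Y)$ reaches $Y$ by steps, so $\mathbf N(Z)\subseteq\mathbf K$. Put
$$\Gamma=\{Z\in\mathbf F(Y)\cup\{Y\}:\mathbf N(Z)=\mathbf K\}.$$
This set is disjoint from $\mathbf K$, and it contains $X$ because $Y\rightsquigarrow X$. By Lemma 3, an unshielded triple with its middle and one of its ends in $\Gamma$ is a noncollider.

Let $\mathcal J$ be the skeleton on $\mathbf K\cup\Gamma$, with $\mathbf K$ completed to a clique. List $\mathbf K$ first, and then $\Gamma$ in the admissible order. The earlier neighbours of $Z\in\Gamma$ all have arrowheads at $Z$ in $\mathcal H$, so they are pairwise adjacent in $\mathcal J$. Hence $\mathcal J$ is chordal.

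Each $Z\in\Gamma\setminus\{Y\}$ has a separating triple $(Q_k,Z,T)$ whose target set is nonempty and lies in $\mathbf F(Y)\cup\{Y\}$. By Lemma 4 it lies in $\Gamma$. Suppose $k\ge1$. The walk $\langle Q_0,\dots,Q_k,T\rangle$ must be blocked, so $Q_k\to T$ in $\mathcal M$. Then $Z\in\mathbf N(Q_k)\subseteq\mathbf N(T)$, so neither $Q_k$ nor $T$ is in $\Gamma$, which is impossible. Thus $k=0$, and $Z$ is not simplicial in $\mathcal J$.

All simplicial nodes are therefore in $\mathbf K\cup\{Y\}$. As $\mathbf K$ is a clique, $X$ lies on a chordless path $\langle P,Z_1,\dots,Z_r,Y\rangle$ with $P\in\mathbf K$ and all $Z_j\in\Gamma$. Since $X$ is adjacent to $Y$, we have $X=Z_r$. Rule (1°) gives $P\ast\!\!\to Z_1$. Each $Z_j$ is in the recorded separator of its two neighbours, so (2°) carries the arrowhead along the path. □

The rules also settle causal relations between nodes that are not adjacent, or are never observed together.

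**Corollary 12.** Let $X,Y\in\mathbf V$ be distinct.

(a) $X\Rightarrow Y$ holds in all explanations iff $Y\not\Rightarrow X$ holds in all explanations iff $X\in\mathbf F(Y)$.

(b) Let $X,Y\in\mathbf O_i$. Then no explanation makes $Y$ an ancestor of $\{X\}\cup\mathbf S_i$ in $\mathcal G_i$ iff both of the following hold:

- $Y$ is unselected in $i$;
- every path $\langle Y=V_0,\dots,V_r=X\rangle$ in the skeleton whose consecutive triples are unshielded has a jointly invariant arrowhead $V_{h+1}\ast\!\!\to V_h$.

*Proof.* (a) If $X\in\mathbf F(Y)$, use Lemma 5 and acyclicity. Otherwise Lemmas 6 and 10 give an explanation with $Y\to X$ in $\mathcal G_C$.

(b) If $Y$ is not unselected, it has no parents in the DAG $\mathcal G_i$ of Lemma 10. We can then give it a selection child without changing the data.

So let $Y$ be unselected. If some path as described has no such arrowhead, take an explanation with a tail at $Y$ on its first edge, which is then $Y\to V_1$. Unshielded colliders are invariant, so the path has none. By (A1) it is directed, and $Y$ is an ancestor of $X$ in $\mathcal G_i$.

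Conversely, the observed nodes on a directed path from $Y$ to $X$ in $\mathcal G_i$ form a directed path in $\mathcal M_i$. A shortest such path has only unshielded triples and no arrowhead pointing backwards. □

The final question in [1] is whether rules of this kind can cover *all* causal information in multiple models. The next two theorems show that rules running in polynomial time cannot, unless P = NP. In both, the data of each experiment are given as a MAG.

The first reduction uses the fact that an unshielded noncollider cannot receive both arrowheads, which is also exploited in [10].

**Theorem 2.** Deciding whether a tail is jointly invariant is coNP-hard, already for two experiments.

*Proof.* Let $\varphi$ be a 3-CNF formula. The indices $u,v$ range over occurrences of literals, and $v^+$ is the cyclically next occurrence in the clause of $v$. Two occurrences *conflict* if they are complementary. So $\varphi$ is satisfiable iff some conflict-free set $I$ meets every clause.

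Experiment 1 observes $X$, $Y$ and all $Z_v,A_v,B_v$. We define a graph $\mathcal M_*$, and a graph $\mathcal M_I$ for each conflict-free $I$. All contain $Z_v\to A_v$ and $Z_v\to B_v$, and $Z_u\leftrightarrow Z_v$ for distinct nonconflicting $u,v$. Further, $\mathcal M_*$ has $X\to Y$, and $\mathcal M_I$ has $X\leftrightarrow Y$. The remaining edges are:

- in $\mathcal M_*$, for all $v$: $\;X\to Z_v\to Y$ and $B_v\to A_v\to Y$;
- in $\mathcal M_I$, for $v\in I$: $\;X\leftrightarrow Z_v\to Y$ and $B_v\to A_v\to Y$;
- in $\mathcal M_I$, for $v\notin I$: $\;X\to Z_v\leftrightarrow Y$ and $B_v\leftarrow A_v\leftrightarrow Y$.

*These graphs are MAGs.* They are ancestral by inspection. On an inducing path between nonadjacent nodes, the first and last inner nodes are distinct, and each is an ancestor of the opposite endpoint. This forces both end edges to be bidirected. So each endpoint has a proper ancestor, and has a spouse with a child. Only $Y$ and the $Z_v$ can qualify. Being nonadjacent, both endpoints are $Z$-nodes. But $X$ is the only proper ancestor of any $Z$-node, so the two inner nodes cannot be distinct. Now apply (F2).

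*They are equivalent.* In both $\mathcal M_*$ and $\mathcal M_I$, all triples with middle $Y$ are colliders. The unshielded triples with middle $X$ or $A_v$ are noncolliders, as $I$ is conflict-free. There are none with middle $B_v$. At $Z_v$ only the mark towards $Y$ varies, and it occurs only in the unshielded triple $\langle B_v,Z_v,Y\rangle$, which is a noncollider.

Next, suppose that $\langle Q_0,\dots,Q_k,C,T\rangle$, with $k\ge1$, discriminates $C$ in both graphs, and that $C$ is a collider in one of them. By (A2), in that graph $C$ is a spouse of both ends of the arc $Q_k\to T$. This cannot happen in $\mathcal M_*$. In $\mathcal M_I$ there are three candidate arcs:

- $X\to Z_v$. But $X$ is never a collider in $\mathcal M_*$.
- $Z_v\to A_v$. Then $C=Y$, and $Z_v$ is not a collider on the path in $\mathcal M_*$.
- $Z_v\to Y$. Then $Q_0$ is some $B_u$. In $\mathcal M_*$ this forces $Q_1=A_u$, which has no spouse. So $k=1$ and $Q_k\neq Z_v$.

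Equivalence follows from (F3). Experiment 1 has the independencies of $\mathcal M_*$. Experiment 2 has those of the DAG with arcs $U_v\to B_v\leftarrow U'_v$ and $B_v\to A_{v^+}$ for all $v$, where $U_v,U'_v$ are new nodes. By Lemma 5, $B_v\Rightarrow A_{v^+}$ in every explanation.

*Explanations from assignments.* Take $\mathcal M_*$, or $\mathcal M_I$ where $I$ meets every clause. Let $\mathcal G_C$ consist of its arcs together with those of experiment 2. A directed cycle would need $A_v\to B_v$ for all three occurrences in some clause, so $\mathcal G_C$ is acyclic. Let each experiment block the arcs of the other, and add a context node for each bidirected edge. This is an explanation. So the data always have an explanation with $X\to Y$, and they have one with $X\leftrightarrow Y$ if $\varphi$ is satisfiable.

*Assignments from explanations.* Suppose that some explanation has $Y\ast\!\!\to X$ in $\mathcal M_1$. Let $I$ be the set of $v$ for which $Z_v$ is not a child of $X$. The unshielded noncolliders at $X$ make $I$ conflict-free. For $v\notin I$, the noncollider $\langle X,Z_v,A_v\rangle$ gives $Z_v\to A_v$. As $X$ is not an ancestor of $Y$, the noncollider $\langle B_v,A_v,Y\rangle$ gives $A_v\to B_v$. Since $A_v$ has an arrowhead, $A_v\Rightarrow B_v\Rightarrow A_{v^+}$. By acyclicity, $I$ meets every clause.

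Hence the tail at $X$ on the edge to $Y$ is jointly invariant iff $\varphi$ is unsatisfiable. □

Finally, call an explanation *intact* if no experiment blocks an arc, as assumed in [1, 2].

**Theorem 3.** For data that have an intact explanation, deciding whether an arrowhead occurs in all intact explanations is coNP-hard. This holds for selection-free experiments on at most three variables, and for experiments on at most five variables when selection bias may be present.

*Proof.* Let $\varphi$ be a 3-CNF formula with three distinct variables per clause. Obtain $\psi$ by adding $\neg x_0$ to every clause, for a new variable $x_0$.

A *fork* $(Z;A,B)$ is a selection-free experiment on these three nodes whose only independence is $A\perp\!\!\!\perp B\mid Z$. We use the following experiments:

- for each variable $x$, the fork $(x;x^0,x^1)$;
- for each clause $c$ on variables $w,x,y,z$, the forks $(c;c',c'')$, $(c';w,x)$ and $(c'';y,z)$;
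- for each variable $x$ of a clause $c$, a selection-free experiment on two nodes with $c\perp\!\!\!\perp x^b$, where the value $b$ falsifies the literal of $x$ in $c$.

Let $a$ be an assignment satisfying $\psi$. Choose one arc $Z\to A$ or $Z\to B$ in each fork, such that $x\to x^{a(x)}$ and every $c$ reaches a variable whose literal in $c$ is true. In the resulting $\mathcal G_C$ every node has at most one child. So two nodes have a common ancestor only if one is an ancestor of the other. This gives all the marginal independencies.

For a fork with chosen arc $Z\to A$, add the context $Z\leftarrow L\to B$. The ancestors of $A$ and of $B$ in $\mathcal G_C$ form two disjoint trees, joined only through $L$. So the fork has exactly the required independence, and we have an intact explanation. Taking $a(x_0)=0$ shows that one always exists. If $\varphi$ is satisfiable, we can take $a(x_0)=1$ and obtain $x_0\to x_0^1$.

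Conversely, suppose that an intact explanation has a tail at $x_0$ on the edge to $x_0^1$. Every fork has $Z\Rightarrow A$ or $Z\Rightarrow B$. So we can choose $a$ with $x\Rightarrow x^{a(x)}$ for all $x$, and with $a(x_0)=1$. Each clause $c$ has a variable $x$ with $c\Rightarrow x\Rightarrow x^{a(x)}$. This path is present in every experiment, so $a(x)$ is not the falsifying value. Thus $a$ satisfies $\varphi$. Hence $x_0^1\ast\!\!\to x_0$ occurs in all intact explanations iff $\varphi$ is unsatisfiable.

To allow selection bias, add two parentless nodes $R_1,R_2$ as parents of all other system nodes, and observe them in every experiment. The independencies are now the old ones conditional on $\{R_1,R_2\}$, together with $R_1\perp\!\!\!\perp R_2$. Every other observed node destroys the latter. By Lemma 1 it is not an ancestor of $\{R_1,R_2\}\cup\mathbf S_i$ in any explanation, so the converse argument is unchanged. □

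## 7 Conclusion

Two rules identify every invariant arrowhead in any collection of experiments with overlapping variables, hidden confounders, selection bias and unknown blocking. The reason is that minimal independencies yield simple precedence constraints, and every order that meets them can be realized in all experiments simultaneously. The same constraints determine all identifiable causal relations in the underlying system.

Unless P = NP, no polynomial-time method extends this to all invariant tails, or to all arrowheads when blocking is ruled out. Natural classes of experiments for which those two problems become tractable remain to be found.
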